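# An Exact Square-Root Law for Noise-Independent Injection Attacks on Non-Gaussian Linear Systems: A Lévy–Khintchine Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much distortion can be hidden by an injection attack that is independent of the system noise. The plant is a stable, observable, single-input single-output linear system whose noises are i.i.d. with arbitrary centered laws of finite fourth moment. Against attacks whose total squared output distortion over $N$ steps is at least $D\sqrt N$, the best guaranteed detection probability at false-alarm level $\alpha$ converges to $\Phi(\Phi^{-1}(\alpha)+D/\sigma_*)$. Here $\sigma_*^2$ is the least variance rate of an estimator that never underestimates the distortion on average. When $\sigma_*>0$, a stationary infinitely divisible process is an asymptotically worst-case attack. We evaluate $\sigma_*$ in several cases and show that, for one fixed output spectrum, it can be zero or arbitrarily large. For i.i.d. residual noise with a smooth sub-Gaussian density, the same constant gives the minimum Kullback–Leibler (KL) divergence rate at small distortion.

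## I. Introduction

The stealthiness of an attack is a property of a hypothesis test. It is often measured by the KL divergence rate, which governs the error exponent of that test [2]. At the scale where detection first becomes possible, the total perturbation typically grows like the square root of the horizon. Such square-root laws are known in covert communication [5]–[7] and in covert control of Markov decision processes [8].

In control security, one asks how much distortion is compatible with a given stealthiness, and which attack causes it [1]–[4]. Fang and Zhu [1] answered this for attacks independent of the noise in a linear Gaussian system. Their worst-case attack is colored Gaussian noise, determined by the transfer function and the output spectrum. Gaussianity is essential there, since it reduces every attack to its covariance. Non-Gaussian residuals have been studied for particular attack families, such as scheduled sign flips [9].

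In this paper, we solve the square-root regime of the problem in [1] for every noise law with a finite fourth moment, optimizing over all detectors and all noise-independent attacks. The noises need not have densities, and they need not be recoverable from the output.

- Theorem 1 gives the exact limiting tradeoff, detectors that approach it, and a stationary infinitely divisible attack that attains it. The fourth moment cannot be replaced by a lower one.
- Theorem 2 gives closed forms in four cases, including the plant of [1] with impulsive process and measurement noises.
- Theorem 3 gives the KL form of the tradeoff for i.i.d. residual noise with a smooth sub-Gaussian density. For logistic, Laplace or Student noise the KL formulation degenerates, which is why Theorem 1 uses error probabilities.

The closest earlier results are the sharp minimax detection constants for Gaussian noise of Ermakov, Ingster and Suslina [10], [11]. For non-Gaussian noise, [12] finds detection boundaries for specified sparse mixtures. Exact covert-communication constants are known for discrete memoryless channels [6] and certain additive channels [7]. To our knowledge, the constant in Theorem 1 is new even for detecting an arbitrary vector of given energy in i.i.d. non-Gaussian noise.

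Several ideas are borrowed. The duality between estimator variance and likelihood ratios goes back to Barankin [13]; see also [14] and the tangent sets of [15, Ch. 25]. Lemma 3 combines it with Courrège's representation of functionals obeying a maximum principle [16]. Lemma 2 is a relative of Stam's score identity [17]. The proof of Theorem 1 uses the Gaussian isoperimetric function in the manner of [18], and a substitute for Le Cam's third lemma [15].

Section II collects the tools, Section III states and proves the results, and Section IV concludes.

## II. Preliminaries

Random quantities are written in boldface. For functions of the noise, $\langle f,h\rangle=\mathbb E[fh]$ and $\|f\|^2=\langle f,f\rangle$. The Euclidean norm is $|\cdot|$, and $\Phi$ is the standard normal distribution function. The letter $K$ denotes constants that depend on neither the horizon nor the attack.

**Definition 1.** Let $\{\mathbf e_k\}$ be a real, centered, strictly stationary process. Let $\rho(k)$ be the largest correlation between a square-integrable function of $\{\mathbf e_i\}_{i\le0}$ and one of $\{\mathbf e_i\}_{i\ge k}$. The process is *admissible* if $\mathbb E\mathbf e_0^4<\infty$ and $\sum_{k\ge1}\rho(k)<\infty$.

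Put $\Lambda_g=1+2\sum_{k>g}\rho(k)$, so that $\Lambda_g\to1$. If $F_1,F_2,\dots$ depend on successive disjoint intervals of the process, with at least $g$ unused samples between them, then

$$\operatorname{Var}\sum_iF_i\le\Lambda_g\sum_i\operatorname{Var}F_i.\tag{1}$$

Splitting a sliding sum into $m+g$ arithmetic progressions therefore gives

$$\operatorname{Var}\sum_{i=0}^{N-m}f(\mathbf e_{i+1,\dots,i+m})\le\Lambda_g(m+g)(N+m+g)\operatorname{Var}f.\tag{2}$$

**Definition 2.** A *block sum* is a sequence $S_N=\sum_{0\le i<\lfloor N/p\rfloor}f(\mathbf e_{ip+1,\dots,ip+m})$, with $p,m$ fixed and $f$ centered and square integrable. A centered sequence $F_N$ is *nearly additive* if, for every $\varepsilon>0$, some block sum satisfies $\limsup\|F_N-S_N\|/\sqrt N\le\varepsilon$.

**Lemma 1.** *For admissible noise and nearly additive $F_N,F_N'$, the covariance matrix of $(F_N,F_N')/\sqrt N$ converges. The pair converges in law to the centered, possibly degenerate, Gaussian with the limiting covariance.*

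*Proof.* The terms of a block sum are strictly stationary with summable maximal correlations, so $\|S_N\|^2/N$ converges. If the limit is positive, Ibragimov's central limit theorem for such sequences applies [19], [20]. Otherwise $S_N/\sqrt N\to0$ in $L^2$. Both conclusions survive $L^2$ approximation. By passing to a common period, linear combinations of nearly additive sequences are nearly additive. The Cramér–Wold device finishes the proof. ∎

An *exponent* on $\mathbb R^m$ is a function

$$\psi(\tau)=\mathrm j\,b\cdot\tau-\tfrac12\tau^{\mathrm T}\Gamma\tau+\int\big(\mathrm e^{\mathrm j\tau\cdot a}-1-\mathrm j\tau\cdot a\big)\,\nu(\mathrm da),\tag{3}$$

where $\Gamma\succeq0$, $\nu\ge0$ and $\int|a|^2\mathrm d\nu<\infty$. The functions $\mathrm e^{\psi}$ are exactly the characteristic functions of infinitely divisible laws of finite variance [21]. We write $\boldsymbol\xi(t)$ for a vector with characteristic function $\mathrm e^{t\psi}$, independent of the noise, and call $t$ its *intensity*.

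For the rest of this section, $\mathbf x\in\mathbb R^m$ is a centered noise vector with finite fourth moments.

**Definition 3.** A square-integrable function $h(\mathbf x)$ is the *score* of an exponent $\psi$ if

$$\mathbb E\big[h(\mathbf x)\mathrm e^{\mathrm j\tau\cdot\mathbf x}\big]=\psi(\tau)\,\mathbb E\big[\mathrm e^{\mathrm j\tau\cdot\mathbf x}\big]\quad\text{for all }\tau.\tag{4}$$

An exponent has at most one score, and scores are centered. Let $\mathcal G_m$ consist of the sums of a polynomial of degree at most two and a $C^2$ function that is bounded together with its first two derivatives. Write $\bar f(a)=\mathbb Ef(\mathbf x+a)$.

**Lemma 2.** *Let $h$ be the score of $\psi$. For every Borel $f$ of at most quadratic growth,*

$$\mathbb Ef(\mathbf x+\boldsymbol\xi(t))-\mathbb Ef(\mathbf x)=\int_0^t\mathbb E\big[h(\mathbf x)f(\mathbf x+\boldsymbol\xi(s))\big]\mathrm ds.\tag{5}$$

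*The vector $\boldsymbol\xi(1)$ has mean $\mathbb E[h\mathbf x]$ and covariance $\mathbb E[h\mathbf x\mathbf x^{\mathrm T}]$. If $f\in\mathcal G_m$ and $\bar f\ge0=\bar f(0)$, then $\langle h,f\rangle\ge0$.*

*Proof.* Each side of (5) integrates $f$ against a finite signed measure. Their Fourier transforms agree by (4) and the identity $\mathrm e^{t\psi}-1=\int_0^t\psi\mathrm e^{s\psi}\mathrm ds$. Quadratic growth is allowed because $\mathbb E[|h||\mathbf x|^2]<\infty$. Linear and quadratic $f$ give the moments. For the last claim, the left side of (5) is nonnegative; divide by $t$ and let $t\to0$. ∎

Fix a positive semidefinite quadratic form $Q$. Call $f\in\mathcal G_m$ *conservative* if

$$\bar f(0)=0\qquad\text{and}\qquad\bar f(a)\ge Q(a)\quad\text{for all }a\in\mathbb R^m.$$

One example is the energy statistic $q(x)=Q(x)-\mathbb EQ(\mathbf x)$, for which $\bar q=Q$. The next lemma shows that the best conservative estimator is itself a score.

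**Lemma 3.** *Let $\sigma$ be the infimum of $\|f\|$ over conservative $f$. There is a score $h$ such that*

$$\|h\|^2=\langle h,q\rangle=\sigma^2,\qquad\|f-h\|^2\le\|f\|^2-\sigma^2,\qquad\langle k,q\rangle\le\langle k,h\rangle\le\sigma\|k\|\tag{6}$$

*for every conservative $f$ and every score $k$.*

*Proof.* The conservative functions form the set $q+\mathcal C$, where $\mathcal C=\{f\in\mathcal G_m:\bar f\ge0=\bar f(0)\}$ is a convex cone. Let $h$ be the element of least norm in its $L^2$ closure. Then $\langle h,f-h\rangle\ge0$ throughout that closure, which gives the second relation. Taking $f=q$ and $f=2h-q$ gives the first. The third follows from Lemma 2, since $h-q$ lies in the closure of $\mathcal C$. Taking $f\in h+\mathcal C$ shows that $\langle h,\cdot\rangle\ge0$ on $\mathcal C$.

It remains to find the exponent. Put $b=\mathbb E[h\mathbf x]$. For $f\in\mathcal G_m$ that differs from a multiple of $|x|^2$ by a bounded function, define

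$$(\mathcal Tf)(r,v)=\frac{\bar f(rv)-\bar f(0)-rv\cdot\nabla\bar f(0)}{r^2},\qquad r>0,\ |v|=1.$$

This extends continuously to the compact space $[0,\infty]\times S^{m-1}$. Its value at $r=0$ is $\frac12v^{\mathrm T}\nabla^2\bar f(0)v$. For bounded $f$, its value at $r=\infty$ is zero.

If $\mathcal Tf\ge0$, then $f-\bar f(0)-x\cdot\nabla\bar f(0)$ belongs to $\mathcal C$. Hence

$$\mathcal Tf\longmapsto\langle h,f\rangle-b\cdot\nabla\bar f(0)$$

is a well-defined positive linear functional on a subspace containing $1=\mathcal T|x|^2$. By the Hahn–Banach and Riesz theorems, it is integration against a finite positive measure $\mu$.

Apply this to the real and imaginary parts of $\mathrm e^{\mathrm j\tau\cdot x}$. We obtain (4), with $\Gamma=\int_{r=0}vv^{\mathrm T}\mathrm d\mu$ and with $\nu$ the image of $r^{-2}\mu|_{0<r<\infty}$ under $(r,v)\mapsto rv$. ∎

## III. Tradeoffs and Worst-Case Attacks under Non-Gaussian Noise

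Consider the single-input single-output system

$$\mathbf x_{k+1}=A\mathbf x_k+B(u_k+\mathbf n_k)+\mathbf w_k,\qquad\mathbf y_k=C\mathbf x_k+\mathbf v_k.$$

The $\ell\times\ell$ matrix $A$ is stable, $(A,C)$ is observable, and the transfer function $P(z)$ is nonzero. The pairs $(\mathbf w_k,\mathbf v_k)$ are i.i.d. and centered, with finite fourth moments. The attack $\{\mathbf n_k\}$ is independent of them. It produces an output deviation $\widehat{\mathbf n}=P\mathbf n$ that vanishes for $k\le0$ and is arbitrary for $1\le k\le N$. The distortion is $\sum_{k\le N}\widehat{\mathbf n}_k^2$. For the first-order plant of [1], this is $C^2$ times the total squared state deviation.

The detector knows $u$ and sees the outputs at times $1-\ell,\dots,N$. Its guarantees must hold for every initial state. Let $\chi(z)=\det(I-Az^{-1})$. By the Cayley–Hamilton theorem, the residual $\mathbf r=\chi\mathbf y-\chi Pu$ satisfies

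$$\mathbf r_k=\mathbf e_k+\mathbf a_k,\qquad k=1,\dots,N.\tag{7}$$

Here $\mathbf a=\chi\widehat{\mathbf n}$, and $\mathbf e_k$ is a fixed linear function of the noises at times $k-\ell,\dots,k$. Thus $\{\mathbf e_k\}$ is admissible, with $\rho(k)=0$ for $k>\ell$.

Nothing is lost by keeping only the residuals. Together with the first $\ell$ outputs, they determine the data. Give the initial state an independent $\mathcal N(0,M^2I)$ law and let $M\to\infty$. By observability, those $\ell$ outputs become independent of the residuals in total variation, uniformly in the attack. They then serve only to randomize the detector.

We treat the channel (7) for every admissible noise. This also covers an unknown input that is admissible and independent of the noises [20]. We allow any distortion

$$d_N(a)=\sum_{k=1}^N\Big(\sum_{i=1}^kG_{k-i}a_i\Big)^2,\qquad\sum_{k\ge0}(1+k)|G_k|<\infty,\qquad W(\omega)=|G(\mathrm e^{\mathrm j\omega})|^2>0.\tag{8}$$

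The plant corresponds to $G=1/\chi$.

Let $W_l$ be the Fourier coefficients of $W$, and put $Q(a)=\sum_{i,k}W_{i-k}a_ia_k$. This is the sum in (8) continued beyond $N$, with $a$ extended by zero. By Parseval and Cauchy–Schwarz,

$$Q(a)\ge(\min W)|a|^2,\qquad0\le Q(a)-d_N(a)\le K\sum_{i=1}^Na_i^2\sum_{k>N-i}|G_k|.\tag{9}$$

Let $q_N,\sigma_N,h_N$ be the objects of Lemma 3 for $\mathbf x=\mathbf e_{1,\dots,N}$.

How reliably can every attack of a given distortion be detected? For randomized detectors $\delta:\mathbb R^N\to[0,1]$, define

$$\beta_N(\alpha,D)=\sup_{\mathbb E\delta(\mathbf e)\le\alpha}\ \inf_{d_N(a)\ge D\sqrt N}\mathbb E\,\delta(\mathbf e+a).$$

The infimum is unchanged if we allow random attacks, independent of $\mathbf e$, that meet the distortion goal almost surely.

**Theorem 1.** *Let $\{\mathbf e_k\}$ be admissible and let (8) hold. Then $\sigma_*=\lim\sigma_N/\sqrt N$ exists and is finite. For all $D>0$ and $0<\alpha<1$,*

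$$\lim_{N\to\infty}\beta_N(\alpha,D)=\Phi\Big(\Phi^{-1}(\alpha)+\frac D{\sigma_*}\Big),\tag{10}$$

*where the right side is $1$ if $\sigma_*=0$.*

*If $\sigma_*>0$, there is a stationary infinitely divisible process $\boldsymbol\xi$, depending only on $W$ and the noise law, with the following property. For every $\theta>0$, the attack $\mathbf a=\boldsymbol\xi(\theta/\sqrt N)$ satisfies*

$$d_N(\mathbf a)/\sqrt N\to\theta\sigma_*^2\quad\text{in probability},\tag{11}$$

*while every sequence of level-$\alpha$ detectors satisfies*

$$\limsup_{N\to\infty}\mathbb E\,\delta_N(\mathbf e+\mathbf a)\le\Phi\big(\Phi^{-1}(\alpha)+\theta\sigma_*\big).\tag{12}$$

*This process attains the maximum in*

$$\sigma_*^2=\max\frac{\big(\sum_lW_lR(l)\big)^2}{\limsup_N\|k_N\|^2/N}.\tag{13}$$

*The maximum is over stationary infinitely divisible processes of finite variance whose length-$N$ marginals have scores $k_N$ and whose denominator is positive and finite. Here $R$ is the autocovariance of the process.*

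*Proof. Step 1: the limit exists and $h_N$ is nearly additive.* Fix $m\ge1$, $g\ge0$ and a conservative $f$ on $\mathbb R^m$. Put $p=m+g$ and consider the blocks $I_i=\{ip+1,\dots,ip+m\}$, $0\le i<\lfloor N/p\rfloor$.

For $k\le N$, let $c_k$ be the sum of $|W_{l-k}|$ over all integers $l$ that do not share a block with $k$. If $k$ is in no block, the sum is over all $l$. Since $2|a_ka_l|\le a_k^2+a_l^2$, we have $Q(a)\le\sum_iQ(a_{I_i})+\sum_kc_ka_k^2$. Hence

$$T_N(x)=\sum_if(x_{I_i})+\sum_{k=1}^Nc_k\big(x_k^2-\mathbb E\mathbf e_0^2\big)\tag{14}$$

is conservative on $\mathbb R^N$. It is a block sum, up to a remainder bounded in $L^2$.

Each $c_k$ is at most $\sum_l|W_l|$. The sum of the $c_k$ over one period is at most $\sum_l(g+|l|)|W_l|$. By (1),

$$\lim_N\frac{\|T_N\|}{\sqrt N}\le\frac{\sqrt{\Lambda_g}\,\|f\|+\kappa\sqrt{g+1}}{\sqrt m},\tag{15}$$

where $\kappa=(\Lambda_0\operatorname{Var}\mathbf e_0^2)^{1/2}\sum_l(1+|l|)|W_l|$.

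Now use $\sigma_N\le\|T_N\|$. Minimize over $f$, take the lower limit in $m$, and let $g\to\infty$. This gives $\limsup\sigma_N/\sqrt N\le\liminf\sigma_m/\sqrt m$, so $\sigma_*$ exists. It also shows that, for every $\varepsilon>0$, some statistic (14) satisfies

$$\lim_N\|T_N\|/\sqrt N\le\sigma_*+\varepsilon.\tag{16}$$

By (6), $\|T_N-h_N\|^2\le\|T_N\|^2-\sigma_N^2$. Therefore $h_N$ is nearly additive. So is $q_N$, because (2) bounds the norm of its lag-$l$ part by $K|W_l|\sqrt{(|l|+1)N}$.

*Step 2: construction of the attack.* Let $\psi_N$ be an exponent with score $h_N$. Let $\psi_{N,i,m}$ be its restriction to coordinates $i+1,\dots,i+m$, and put

$$\bar\psi_{N,m}=\frac1N\sum_{i=0}^{N-m}\psi_{N,i,m}.$$

This is an exponent on $\mathbb R^m$. By stationarity, its score is the function $k_{N,m}$ defined by

$$\langle k_{N,m},f\rangle=\frac1N\Big\langle h_N,\sum_{i=0}^{N-m}f(\mathbf e_{i+1,\dots,i+m})\Big\rangle.$$

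By (2), for every $g$,

$$\limsup_N\|k_{N,m}\|^2\le\sigma_*^2\Lambda_g(m+g).\tag{17}$$

Lemma 2 now bounds the means and covariances of the corresponding laws, so these laws are tight. Weak limits of infinitely divisible laws are infinitely divisible, and their exponents converge pointwise [21, §7]. Along a diagonal subsequence, therefore, $\bar\psi_{N,m}\to\psi^{(m)}$ pointwise and $k_{N,m}\to k_m$ weakly, for every $m$. The limit laws have finite variance by Fatou's lemma. Passing to the limit in (4) shows that $k_m$ is the score of $\psi^{(m)}$.

Setting the first or last argument of $\bar\psi_{N,m+1}$ to zero gives $\bar\psi_{N,m}$ with one term removed. At a fixed argument, an exponent is bounded linearly by its mean and covariance. By Lemma 2, the removed term is thus $O(\sigma_N/N)\to0$. Hence the $\psi^{(m)}$ are consistent and shift invariant, and they define a stationary process $\boldsymbol\xi$.

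Put $R_N(l)=N^{-1}\langle h_N,\sum_i\mathbf e_i\mathbf e_{i+l}\rangle$, summing over pairs inside the window. By Lemma 2, $|R_N(l)|\le R_N(0)\le K$, and $R_N(l)$ tends along the subsequence to the autocovariance $R(l)$ of $\boldsymbol\xi$. Since $\sum_lW_lR_N(l)=\sigma_N^2/N$, dominated convergence gives $\sum_lW_lR(l)=\sigma_*^2$. Thus

$$\langle k_N,q_N\rangle=N\sigma_*^2+o(N).$$

By (17), $\|k_N\|^2\le N\sigma_*^2+o(N)$. Then (6) yields

$$\|k_N-h_N\|^2\le\|k_N\|^2+\sigma_N^2-2\langle k_N,q_N\rangle=o(N).\tag{18}$$

In particular, $\boldsymbol\xi$ attains the value $\sigma_*^2$ in (13) when $\sigma_*>0$. No process exceeds this value, by the last relation in (6).

Put $\mathbf H_N=k_N(\mathbf e)/\sqrt N$ and $\mathbf Y_N=q_N(\mathbf e)/\sqrt N$. By (18) and Lemma 1, the pair converges in law to a centered Gaussian pair with

$$\mathbb E\mathbf H^2=\mathbb E[\mathbf H\mathbf Y]=\sigma_*^2.\tag{19}$$

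In the next two steps, $\sigma_*>0$ and $\mathbf a_s=\boldsymbol\xi(s/\sqrt N)$, restricted to $1,\dots,N$.

*Step 3: stealthiness.* Let $\pi(s)=\mathbb E\delta_N(\mathbf e+\mathbf a_s)$. By (5), $\pi$ is absolutely continuous. For almost every $s$ and every real $c$,

$$\pi'(s)=\mathbb E[\mathbf H_N\delta_N(\mathbf e+\mathbf a_s)]\le c\,\pi(s)+\mathbb E(\mathbf H_N-c)_+.$$

Convergence in law with bounded second moments implies convergence in the 1-Wasserstein distance. So $\mathbb E(\mathbf H_N-c)_+\le\mathbb E(\mathbf H-c)_++\varepsilon_N$ for all $c$, with $\varepsilon_N\to0$. Where $0<\pi(s)<1$, choose $c=-\sigma_*\Phi^{-1}(\pi(s))$ to obtain

$$\pi'(s)\le\sigma_*\Phi'\big(\Phi^{-1}(\pi(s))\big)+\varepsilon_N.\tag{20}$$

Fix $\varepsilon>0$ and put $U(s)=\Phi(\Phi^{-1}(\alpha)+\varepsilon+(\sigma_*+\varepsilon)s)$. Then $\pi(0)<U(0)$. For large $N$, we have $U'>\sigma_*\Phi'(\Phi^{-1}(U))+\varepsilon_N$ on $[0,\theta]$. Just before a first meeting of $\pi$ and $U$, (20) would give $\pi'<U'$, which is impossible. Hence $\pi(\theta)<U(\theta)$. Letting $\varepsilon\to0$ proves (12).

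*Step 4: distortion.* Each coordinate of $\mathbf a_s$ has second moment $O(N^{-1/2})$, uniformly for $s\le\theta$. In the expansion

$$q_N(\mathbf e+\mathbf a_s)=q_N(\mathbf e)+Q(\mathbf a_s)+2\sum_{i,k}W_{i-k}(\mathbf a_s)_i\mathbf e_k,$$

the last term therefore has second moment $O(\sqrt N)$, by (1). After division by $\sqrt N$, it vanishes in $L^2$.

Fix a real $\lambda$ and put $M_N(s)=\mathbb E\exp(\mathrm j\lambda Q(\mathbf a_s)/\sqrt N)$. Apply (5) to $\exp(\mathrm j\lambda q_N/\sqrt N)$. Since the attack is independent of the noise, uniformly for $s\le\theta$,

$$\mathbb E[\mathrm e^{\mathrm j\lambda\mathbf Y_N}]\,(M_N(s)-1)=\mathbb E[\mathbf H_N\mathrm e^{\mathrm j\lambda\mathbf Y_N}]\int_0^sM_N(t)\,\mathrm dt+o(1).$$

The first expectation tends to a nonzero limit. By (19) and Gaussian integration by parts, the second tends to $\mathrm j\lambda\sigma_*^2$ times that limit. Gronwall's inequality gives $M_N(\theta)\to\exp(\mathrm j\lambda\theta\sigma_*^2)$. Thus $Q(\mathbf a_\theta)/\sqrt N\to\theta\sigma_*^2$ in probability. By (9), $\mathbb E[Q(\mathbf a_\theta)-d_N(\mathbf a_\theta)]\to0$, which proves (11).

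For $\theta>D/\sigma_*^2$, this attack meets the distortion goal with probability tending to one. Condition on that event, apply (12), and let $\theta\downarrow D/\sigma_*^2$. This proves the upper bound in (10). For $\sigma_*=0$ that bound is trivial.

*Step 5: the detector.* Take $T_N$ as in (16), and put $s_T=\lim\|T_N\|/\sqrt N$. Raise an alarm when

$$T_N(\mathbf r)/\sqrt N>s_T\Phi^{-1}(1-\alpha)+\varepsilon.$$

By Lemma 1, the false-alarm probability is below $\alpha$ for large $N$.

For a fixed attack $a$, let $\boldsymbol\Delta=T_N(\mathbf e+a)-T_N(\mathbf e)$. Then $\mathbb E\boldsymbol\Delta\ge Q(a)$. The function $f$ is a quadratic polynomial plus a Lipschitz function, so its increment on block $I_i$ has variance at most $K|a_{I_i}|^2$. By (1) and (9), $\operatorname{Var}\boldsymbol\Delta\le KQ(a)$. Whenever $d_N(a)\ge D\sqrt N$, it follows that

$$\Pr\{\boldsymbol\Delta<(1-\varepsilon)Q(a)\}\le\frac K{\varepsilon^2D\sqrt N}.\tag{21}$$

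For small $\varepsilon$, Lemma 1 now gives

$$\liminf_N\beta_N(\alpha,D)\ge\Phi\Big(\Phi^{-1}(\alpha)+\frac{(1-\varepsilon)D-\varepsilon}{\sigma_*+\varepsilon}\Big).$$

Letting $\varepsilon\to0$ completes the proof. ∎

By (3), the worst-case attack is a constant drift, plus a colored Gaussian process, plus a compensated Poisson superposition of waveforms.

For i.i.d. noise, the constant can be approximated with a certified error:

$$\frac{\sigma_m}{\sqrt m}\le\sigma_*\le\frac{\sigma_m+\kappa}{\sqrt m}.\tag{22}$$

The upper bound is (15) with $g=0$. For the lower bound, sum $h_m$ over $n$ consecutive blocks. The result is a score $k$ with $\|k\|^2=\langle k,q_{nm}\rangle=n\sigma_m^2$, and (6) applies.

The fourth moment cannot be replaced by a lower one. Let $G=1$, and let the noise be i.i.d. with the Student density $p(x)\asymp(1+|x|)^{-5}$. Put $\nu(\mathrm da)=a^2p(a)1_{|a|\le M}\,\mathrm da$. Splitting the convolution at $|a|=|x-a|$ gives

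$$(\nu*p)(x)\le K\min\{1+x^2,M^2\}\,p(x).$$

Thus $\int(\nu*p)^2/p=O(\ln M)$, while $\int a^2\mathrm d\nu\asymp\ln M$. Draw the $\mathbf a_k$ independently from $t\nu$, with the remaining mass at zero, where $t=N^{-1/2}(\ln M)^{-3/4}$. As $N\to\infty$, the distortion is of order $\sqrt N(\ln M)^{1/4}$. The total $\chi^2$ divergence is $O((\ln M)^{-1/2})$. Since $M$ is arbitrary, $\beta_N(\alpha,D)\to\alpha$ for every $D$.

Exact independence can be relaxed when the noise is finitely dependent and sub-Gaussian. Splitting $\boldsymbol\Delta$ into finitely many sums of independent terms improves the bound in (21) to $K\exp(-\varepsilon^2D\sqrt N/K)$. A union bound then shows that the detector keeps its guarantee against an attacker who receives any message of $o(\sqrt N)$ bits about the noise.

The dual question fixes the stealthiness and asks for the largest distortion. Since $\beta_N$ is monotone in $D$, Theorem 1 answers it as well.

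**Corollary 1.** *Under the assumptions of Theorem 1, let $0<\alpha<\beta<1$. The supremum of the total distortion levels at which no level-$\alpha$ detector guarantees detection probability $\beta$ is*

$$\sigma_*\big[\Phi^{-1}(\beta)-\Phi^{-1}(\alpha)\big]\sqrt N+o(\sqrt N).$$

We next evaluate the constant. Write $S_{\mathbf y}=WS_{\mathbf e}$; for the plant, this is the spectrum of the output noise. The energy statistic has the constant $\sigma_Q=\lim\|q_N\|/\sqrt N$, and $\sigma_Q\ge\sigma_*$.

**Theorem 2.** *Under the assumptions of Theorem 1, the following hold.*

*(i) For Gaussian noise, $\sigma_*^2=\frac1\pi\int_{-\pi}^\pi S_{\mathbf y}^2\,\mathrm d\omega$.*

*(ii) Let the plant have order one, with $0\le A<1$ and $C=1$. Let $\mathbf w_k/c_w$ and $\mathbf v_k/c_v$ be independent centered Poisson variables with parameters $\gamma_w,\gamma_v$, where $c_w,c_v>0$. Put $\mu=\gamma_wc_w/(1-A)+\gamma_vc_v$. If $2\mu\le\min\{c_w/(1+A),c_v\}$, then*

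$$\sigma_*^2=\frac1\pi\int_{-\pi}^\pi S_{\mathbf y}^2\,\mathrm d\omega+\frac{\gamma_wc_w^4}{(1-A^2)^2}+\gamma_vc_v^4.$$

*(iii) Let the noise be i.i.d. with density proportional to $\mathrm e^{-x^4/4}$, and put $J=\mathbb E\mathbf e_0^6\approx2.028$. If $\sum_{l\ne0}|W_l|\le W_0/3$, then*

$$\sigma_*^2=\frac{W_0^2}6+\frac4{J^2}\sum_{l\ge1}W_l^2.$$

*(iv) For i.i.d. logistic noise and $W=1$, $\sigma_*^2=\frac{16}5(\mathbb E\mathbf e_0^2)^2$.*

*(v) If the noise is i.i.d., symmetric and nondegenerate, and $W$ is not constant, then $\sigma_*=\sigma_Q$ if and only if the noise is Gaussian.*

*Proof.* By (6), if $q_N$ is itself a score, then $\sigma_N=\|q_N\|$.

(i) Let $\Sigma$ be the covariance of $\mathbf e_{1,\dots,N}$, and identify $Q$ with its matrix. Then $q_N$ is the score of the Gaussian exponent $-\tau^{\mathrm T}\Sigma Q\Sigma\tau$. Moreover $\|q_N\|^2=2\operatorname{tr}[(Q\Sigma)^2]$. The asymptotics of Toeplitz products [22] give the formula.

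(ii) Here $\mathbf e_k=\mathbf w_{k-1}+\mathbf v_k-A\mathbf v_{k-1}$. List the Poisson counts behind $\mathbf w_{0,\dots,N-1}$ and $\mathbf v_{1,\dots,N-1}$ as $\mathbf z_i$, with means $\gamma_i$. Let $p_i\ge0$ be the output sequence caused by one such impulse, and put $M_{il}=\sum_kp_i(k)p_l(k)$.

The conditional expectation of $q_N$ given these counts is

$$q^\circ=\sum_{i,l}M_{il}(\mathbf z_i-\gamma_i)(\mathbf z_l-\gamma_l)-\sum_iM_{ii}\gamma_i.$$

Only $\mathbf v_0$ and $\mathbf v_N$ were averaged out, so $\|q_N-q^\circ\|=O(1)$. With $\zeta_i=\mathrm e^{\mathrm j\tau_i}$, the Poisson generating function gives

$$\frac{\mathbb E[q^\circ\mathrm e^{\mathrm j\tau\cdot\mathbf z}]}{\mathbb E[\mathrm e^{\mathrm j\tau\cdot\mathbf z}]}=\sum_{i,l}M_{il}\gamma_i\gamma_l(\zeta_i\zeta_l-1)+\sum_i\gamma_i\Big(M_{ii}-2\sum_lM_{il}\gamma_l\Big)(\zeta_i-1).$$

We have $\sum_l\gamma_lp_l\le\mu$ pointwise. Also $M_{ii}/\sum_kp_i(k)$ equals $c_w/(1+A)$ or $c_v$. All coefficients are therefore nonnegative, and the right side is a compound Poisson exponent.

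Mapping it linearly to the residuals shows that $k=\mathbb E[q^\circ\mid\mathbf e_{1,\dots,N}]$ is a score. It satisfies $\|k\|\le\|q^\circ\|$ and $\langle k,q_N\rangle=\|q^\circ\|^2$. Hence $\|q^\circ\|\le\sigma_N\le\|q_N\|$. Finally,

$$\|q^\circ\|^2=2\sum_{i,l}\gamma_i\gamma_lM_{il}^2+\sum_i\gamma_iM_{ii}^2.$$

Dividing by $N$ and using Parseval's identity gives the formula.

(iii) Put $R(0)=W_0/6$ and $R(l)=2W_l/J^2$ for $l\ne0$. Since $J^2>4$, this sequence is diagonally dominant and hence is an autocovariance. Integration by parts shows that the corresponding Gaussian exponent has score

$$k=\frac{W_0}{12}\sum_i(x_i^6-3x_i^2)+\frac1{J^2}\sum_{i\ne l}W_{i-l}x_i^3x_l^3.$$

The noise moments of orders $2,4,6,8,12$ are $J/3,1,J,5,45$. They give $\|k\|^2=\langle k,q_N\rangle=\sum_{i,l}W_{i-l}R(i-l)$, so $\sigma_N\ge\|k\|$. They also give

$$\bar k(a)-Q(a)=\frac{W_0}{12}\sum_i(5Ja_i^4+a_i^6)+\sum_{i\ne l}W_{i-l}\Big(\frac{2a_i^3a_l}J+\frac{a_i^3a_l^3}{J^2}\Big).$$

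This is nonnegative by Young's inequality and $J^2>4$.

All noise moments are finite, so by (4) every exponent with a score is smooth near zero. Differentiating the Fourier form of (5) at zero extends Lemma 2 to all polynomials. Applied to $k-q_N$, it gives $\sigma_N^2\le\langle h_N,k\rangle\le\sigma_N\|k\|$. Thus $\sigma_N=\|k\|$, and the formula follows.

(iv) Scale the noise so that its characteristic function is $\varphi(\tau)=\tau/\sinh\tau$ and its variance is $1/3$. The partial fraction expansion of $\tau\coth\tau$ gives

$$-\frac{\varphi''(\tau)}{\varphi(\tau)}-\frac13=\sum_{k\ge1}\frac8{\pi^2k^2}\Big[\Big(1+\frac{\tau^2}{\pi^2k^2}\Big)^{-2}-1\Big].$$

This is a compound Poisson exponent, with jumps that are sums of two Laplace variables. So $x^2-1/3$ is a score, and by independence so is $q_N$. The logistic kurtosis is $21/5$, which gives the formula.

(v) The Gaussian case follows from the proof of (i). Conversely, suppose $\sigma_*=\sigma_Q$, and choose $l\ge1$ with $W_l\ne0$. By (6) and (18), $\|k_N-q_N\|^2=o(N)$.

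The conditional expectation of $k_N-q_N$ given $(\mathbf e_i,\mathbf e_{i+l})$ is one fixed centered function of that pair. There are $N/2-O(1)$ disjoint such pairs, so Bessel's inequality forces this function to vanish. Hence $W_0(x_1^2+x_2^2-2\mathbb E\mathbf e_0^2)+2W_lx_1x_2$ is the score of an exponent (3) on $\mathbb R^2$.

Let $L$ be the logarithm of the noise characteristic function, on the maximal interval around zero where it is defined. A mixed derivative of the exponent gives

$$2W_lL''(\tau_1)L''(\tau_2)=\Gamma_{12}+\int a_1a_2\,\mathrm e^{\mathrm j\tau\cdot a}\,\nu(\mathrm da).$$

Taking $\tau_2=0$ shows that $L''$ is bounded, so the interval is all of $\mathbb R$. It also shows that $L''$ is the Fourier transform of a finite signed measure $\eta$, which is symmetric.

For a Borel set $E\subset(0,\infty)$, the number $2W_l\eta(E)^2$ equals the integral of $a_1a_2$ against $\nu$ over both $E\times E$ and $E\times(-E)$. These integrals have opposite signs, so $\eta(E)=0$. Thus $L''$ is constant and the noise is Gaussian. ∎

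Step 2 of Theorem 1 applies to any scores whose squared norm and inner product with $q_N$ are both $N\sigma_*^2+o(N)$. The proof above therefore identifies worst-case attacks:

- In (i), the output deviation is Gaussian with spectrum proportional to $S_{\mathbf y}^2$. This is the small-distortion limit of [1].
- In (ii), the attacker inserts counterfeit noise impulses, singly and in pairs.
- In (iii), the attack is Gaussian with autocovariance $R$, although the noise is not Gaussian.
- In (iv), the attack consists of isolated spikes.

The output spectrum does not determine the tradeoff. In (ii), fix the variances $\gamma_wc_w^2$ and $\gamma_vc_v^2$ and let both Poisson parameters tend to zero. Then $S_{\mathbf y}$ stays fixed while $\sigma_*\to\infty$.

On the other hand, two-valued noises with the same variances give $\sigma_*=0$. The residual then has finite support. Choose $f\in\mathcal G_1$ that vanishes on the support and dominates the squared distance to it. The two extreme support points give $\bar f(a)\ge a^2/K$. A multiple of $\sum_kf(x_k)$ is therefore conservative and has norm zero.

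We finally return to the criterion of [1]. Let $\mathcal R(D)$ be the infimum of

$$\limsup_{N\to\infty}\frac1N\mathrm{KL}\big(p_{\mathbf r_{1,\dots,N}}\,\|\,p_{\mathbf e_{1,\dots,N}}\big)$$

over noise-independent attack processes with $\liminf\mathbb Ed_N(\mathbf a)/N\ge D$.

A tail condition is needed here. Suppose the noise is i.i.d. with density $p$ and $\ln p$ is Lipschitz. Independent symmetric spikes $\pm M$, of total probability $D/(W_0M^2)$, cause distortion rate $D$. By convexity their KL rate is $O(1/M)$. Thus $\mathcal R\equiv0$ for logistic, Laplace and Student noise.

**Theorem 3.** *Let (8) hold, and let $\{\mathbf e_k\}$ be centered and i.i.d. with a positive $C^2$ density $p$. Suppose that $\mathbb E\exp(c\,\mathbf e_0^2)<\infty$ for some $c>0$, and that*

$$|(\ln p)'(x)|\le K(1+|x|),\qquad|(\ln p)''(x)|\le K(1+x^2).$$

*These conditions hold, for example, for finite mixtures of nondegenerate Gaussians. Then $\sigma_*>0$, and*

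$$\mathcal R(D)=(1+o(1))\frac{D^2}{2\sigma_*^2}\qquad\text{as }D\to0.$$

*Proof.* On $\mathbb R^m$, put $L_a(x)=\prod_kp(x_k-a_k)/p(x_k)$. This function and its first two derivatives in $a$ are bounded by $K\mathrm e^{K|x|}$, locally uniformly in $a$. Hence $a\mapsto L_a$ is a $C^2$ map into $L^2$. For $m=1$, the function $L_1-1$ is the score of a Poisson exponent. By (6) and (22), $\sigma_*>0$.

For the lower bound, take $T_N$ as in (16), with $g=0$. Apart from a remainder involving fewer than $m$ samples, it is a sum of i.i.d. terms of at most quadratic growth. Thus, as $\lambda\to0$,

$$\lim_N\frac1N\ln\mathbb E\,\mathrm e^{\lambda T_N(\mathbf e)}\le\tfrac12\lambda^2(\sigma_*+\varepsilon)^2+o(\lambda^2).$$

An attack of finite divergence has finite second moments, because the noise is sub-Gaussian. It satisfies $\mathbb ET_N(\mathbf r)\ge\mathbb Ed_N(\mathbf a)$. The Donsker–Varadhan inequality gives, for small $\lambda>0$,

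$$\mathcal R(D)\ge\lambda D-\tfrac12\lambda^2(\sigma_*+\varepsilon)^2-o(\lambda^2).$$

Choose $\lambda=D/(\sigma_*+\varepsilon)^2$, let $D\to0$, and then let $\varepsilon\to0$.

For the upper bound, fix $m$. Let $\mathcal K$ be the $L^2$ closure of the convex cone of functions $h'=\int(L_a-1)\,\mathrm d\nu'$, where $\nu'\ge0$ is finite with bounded support. Difference quotients show that $\mathcal K$ contains $\pm v\cdot\nabla L_0$ and $v^{\mathrm T}\nabla^2L_0v$ for every $v$. By (3), (4) and Fourier uniqueness, for some vector $b'$,

$$h_m=b'\cdot\nabla L_0+\tfrac12\operatorname{tr}(\Gamma\nabla^2L_0)+\int_{|a|\le1}(L_a-1-a\cdot\nabla L_0)\,\mathrm d\nu+\int_{|a|>1}(L_a-1)\,\mathrm d\nu.$$

The first three terms belong to $\mathcal K$. The last is then square integrable. Since $L_a\ge0$ and $\nu\{|a|>1\}<\infty$, its truncations to bounded sets converge in $L^2$. So $h_m\in\mathcal K$.

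Choose $h'$ close to $h_m$. On successive blocks of length $m$, draw the attack independently from $t\nu'$, with the remaining mass at zero. The likelihood ratio of a block is $1+th'$, so the KL rate is $(1+o(1))t^2\|h'\|^2/(2m)$. The distortion rate is $t\langle h',q_m\rangle/m+O(t^2)$, because distinct blocks interact only through their means. Therefore

$$\limsup_{D\to0}\frac{\mathcal R(D)}{D^2}\le\frac{m\|h'\|^2}{2\langle h',q_m\rangle^2}.$$

Let $h'\to h_m$ and then $m\to\infty$. The right side tends to $1/(2\sigma_*^2)$. ∎

## IV. Conclusion

We have found the exact square-root tradeoff between stealthiness and distortion for noise-independent attacks on stable single-input single-output linear systems, for all i.i.d. noises with finite fourth moments. One least-variance problem yields both the optimal detection performance and a stationary infinitely divisible worst-case attack. In general the constant is a limit of convex programs, with the two-sided error bound (22) when the residual noise is i.i.d. Open directions include the KL form for dependent non-Gaussian residuals, the tradeoff at a fixed positive KL rate, and plants with more outputs than attack channels.
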